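\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\RM}{\mathrm{RM}}

\begin{document}

\title[Worst-case pointwise errors of the GFEM]
{Worst-case pointwise errors of the linearly enriched generalized finite element method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65N15, 65N30, 74B05}
\keywords{generalized finite element method, maximum norm, linear elasticity}

\begin{abstract}
We consider Poisson's equation on the unit square or cube ($d=2,3$), discretized by the Generalized Finite Element Method (GFEM) in which hat functions are multiplied by linear polynomials. The energy error is $O(h^2)$. We prove that for every $C^3$ solution that is not a quadratic polynomial, and every $\delta>0$, there is a quasi-uniform family of meshes on which the gradient error in the maximum norm is at least $ch^{2-d/2+\delta}$. The exponent $2-d/2$ is sharp. The element shapes come from a fixed finite list, while the quasi-uniformity constant depends on the solution and on $\delta$. The proof exploits the equivalence of the GFEM energy with that of linear elasticity.
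\end{abstract}

\maketitle

\section{Introduction}

Multiplying the hat functions of a simplicial mesh by linear polynomials is the simplest instance of the GFEM~\cite{DBO,MB}. The resulting space lies between the linear and the quadratic Lagrange spaces, and it has the approximation order of the latter~\cite{AB,HLS}. For Lagrange elements on quasi-uniform meshes of a convex polygon or polyhedron, the gradient of the Galerkin solution also has optimal order in the maximum norm~\cite{BS,GLRS,RS}, although pointwise accuracy can be lost on anisotropic meshes~\cite{Kop}. For the GFEM, interior estimates have been obtained for flat-top partitions of unity~\cite{BN} and for translation invariant shape functions~\cite{BBO}. These do not cover hat functions on general meshes, for which we know of no pointwise bound beyond what an inverse inequality gives.

Cho and Zikatanov~\cite{CZ} and Brannick and Cho~\cite{BC} showed that the enriched part of this GFEM has the energy of a linear elastic body, and they used the equivalence to design preconditioners. Here we ask whether the elastic body can be seen in the discretization error. It can, and to almost the largest extent that the energy estimate permits. For any non-quadratic $C^3$ solution on the unit square or cube, and any $\delta>0$, we construct a quasi-uniform family of meshes on which a bounded number of interior elements carry an energy error of at least $ch^{2+\delta}$. In three dimensions the pointwise gradient error is then at least $ch^{1/2+\delta}$. Enrichment can therefore lower the pointwise order of convergence of linear elements. The ratio of the largest to the smallest element is independent of $h$, but it depends on the solution and on $\delta$.

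The reason is that the stiffness of the elastic body is the square of the local mesh size, so that a mesh acts as a composite material. We show that a suitable periodic mesh without a center of symmetry is strained by the third derivatives of the solution. This strain drives a self-similar linkage, made of coarse elements inside a fine mesh, which carries the error to a point. Singular solutions for rough coefficients go back to Meyers~\cite{Mey} and De Giorgi~\cite{DG}, and in elasticity to~\cite{NS}. The idea of building mechanisms from high-contrast materials comes from~\cite{CS,MC}, and we also use Widman's hole filling~\cite{Wid}. Our argument is carried out on the discrete level and uses none of the theorems of these papers.

Section 2 describes the discretization and states the results. Section 3 recalls the spectral equivalence and constructs the periodic mesh. The linkage is analyzed in section 4, and the error estimates are proved in section 5.

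\section{The Poisson problem}

Let $\Omega=(0,1)^d$, $d=2,3$, and let $\mathcal T_h$ be a conforming triangulation with vertices $x_i$, hat functions $\phi_i$ and element diameters $h_T$. We write $V_1=\operatorname{span}\{\phi_i\}$, and $I$ for nodal interpolation. The GFEM space is
\[
V^G=\Big\{\sum_i\phi_i l_i:\ l_i\in\mathbb P_1\Big\}.
\]
The $L^2(G)$ norm is $\|\cdot\|_G$, and $a_G(u,v)=\int_G\nabla u\cdot\nabla v$. The subscript is dropped if $G=\Omega$. For $w\in C^3(\overline\Omega)$ we use the known quasi-interpolant (see~\cite{AB,Han})
\[
Jw=\sum_i\phi_i(x)\Big(w(x_i)+\tfrac12\nabla w(x_i)\cdot(x-x_i)\Big).
\]
It reproduces quadratics on each element, by \eqref{eq:Pi} below. Hence, on shape regular meshes,
\begin{equation}\label{eq:J}
|w-Jw|_{W^{i,\infty}(T)}\le Ch_T^{3-i}|w|_{W^{3,\infty}(T)},\qquad i=0,1.
\end{equation}

Let $X=V^G$ for the Neumann problem and $X=V^G\cap H^1_0(\Omega)$ for the Dirichlet problem. The GFEM approximation of the exact solution $w$ is defined by
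\begin{equation}\label{eq:gal}
w_h\in Jw+X,\qquad a(w-w_h,\chi)=0\quad\forall\chi\in X.
\end{equation}
If $w$ vanishes on $\partial\Omega$, so does $Jw$, and \eqref{eq:gal} is the usual method. In the Neumann case $w_h$ is determined up to a constant, which may be chosen arbitrarily. Our results hold for both choices of $X$.

\begin{theorem}\label{thm:main}
Let $w\in C^3(\overline\Omega)$ not be a polynomial of degree at most two, and let $\delta>0$. There are $x_*\in\Omega$, positive constants $c,C,h_0$, and triangulations $\mathcal T_h$, $h=2^{-j}\le h_0$, with $ch\le h_T\le\sqrt d\,h$, such that
\begin{equation}\label{eq:main}
|w-w_h|_{W^{i,q}(B(x_*,Ch))}\ \ge\ c\,h^{3-i-d(\frac12-\frac1q)+\delta},
\qquad i=0,1,\quad 2\le q\le\infty.
\end{equation}
The elements belong to a finite set of similarity classes that depends only on $d$.
\end{theorem}

On any quasi-uniform family, \eqref{eq:J}, C\'ea's lemma and an inverse inequality give $|w-w_h|_{W^{1,q}(\Omega)}\le Ch^{2-d(1/2-1/q)}$. Thus the exponent for the gradient is sharp. The next result shows that for $q>2$ one cannot take $\delta=0$.

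\begin{proposition}\label{prop:upper}
For every shape regular, quasi-uniform family there is $\gamma>0$ such that, for all $w\in C^3(\overline\Omega)$, $\Omega_0\Subset\Omega$ and $2\le q\le\infty$,
\[
|w-w_h|_{W^{1,q}(\Omega_0)}\le Ch^{2-(d-2\gamma)(\frac12-\frac1q)},
\]
with $C$ independent of $h$.
\end{proposition}

As an example, take $d=3$ and $w=\prod_i\sin\pi x_i$ with Dirichlet conditions. On the meshes of Theorem~\ref{thm:main}, the pointwise gradient error is $O(h)$ for linear elements and $O(h^2)$ for quadratic elements~\cite{GLRS}. For the intermediate space $V^G$ it is at least $ch^{1/2+\delta}$.

We write $x\lesssim y$ for $x\le Cy$, and $x\simeq y$ for $x\lesssim y\lesssim x$. These constants may depend on $w$ and on the shapes of the elements. They never depend on $h$, or on the parameters $k,\mu,\tau,t$ of sections 4 and 5.

\section{Linear elasticity in the GFEM problem}

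\subsection{Spectral equivalence}
Let $\eps(u)$ be the symmetric gradient and $\RM$ the space of rigid modes. We use Korn's inequality in the following form: if $G$ is a bounded connected Lipschitz domain and $R$ is the $L^2(G)$ projection of $u$ onto $\RM$, then $\|u-R\|_{H^1(G)}\le C_G\|\eps(u)\|_G$.

For $u\in V_1^d$ put
\[
\Pi u=\sum_i\phi_i(x)\,u(x_i)\cdot(x-x_i)=x\cdot u-I(x\cdot u).
\]
Every $\chi\in V^G$ has the form $v+\Pi u$ with $v=I\chi$, and $Jw=Iw+\frac12\Pi(I\nabla w)$. Since $u$ is affine on an element $T$,
\begin{equation}\label{eq:Pi}
\Pi u=x\cdot\eps(u)x-I\big(x\cdot\eps(u)x\big)\quad\text{on }T.
\end{equation}
In particular, $\chi$ determines $u$ up to a rigid mode. The following is the local form of the equivalence in~\cite{BC,CZ}.

\begin{lemma}\label{lem:equiv}
For $\chi=v+\Pi u$ we have $\|\nabla\chi\|_T\simeq\|\nabla v\|_T+h_T\|\eps(u)\|_T$.
\end{lemma}
\begin{proof}
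On $T$ the function $\chi$ is quadratic, with $I\chi=v$ and $D^2\chi=2\eps(u)$. The upper bound is the interpolation error estimate. The lower bound follows from that estimate and an inverse inequality.
\end{proof}

If $\eta$ is Lipschitz and $u\in V_1^d$, then subtracting $\eta(x_T)u$ with $x_T\in T$ and using an inverse inequality gives
\begin{equation}\label{eq:cut}
\|\eps(I(\eta u))\|_T\lesssim\|\eta\|_{L^\infty(T)}\|\eps(u)\|_T+\|\nabla\eta\|_{L^\infty(T)}\|u\|_T.
\end{equation}
The same holds for scalar functions, with $\nabla$ in place of $\eps$.

\subsection{Meshes of prescribed size}
Until the end of section 4, $\Omega$ is a cube with integer corners that contains $(-10,10)^d$. The Kuhn triangulation $\mathcal K$ of $Y=[0,1]^d$ consists of the $d!$ simplices obtained by ordering the coordinates. We use a standard tree construction (cf.~\cite{BEG}).

Let $s:\overline\Omega\to(0,1]$ have Lipschitz constant at most $1$. Starting from unit cubes, split a cube into $2^d$ equal cubes whenever its side exceeds the minimum of $s$ on it. On a final cube of side $l$ we have $l\le s\le2(1+\sqrt d)l$, so final cubes that touch have sides in ratio at most $4$. Each point lies in a relatively open face of a smallest final cube containing it, and these faces form a cell complex. Triangulate the cells in order of increasing dimension. A cell whose only vertices in the complex are its corners receives the Kuhn triangulation. Any other cell is coned from its center over its triangulated boundary.

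The result is a conforming mesh whose elements belong to finitely many similarity classes, and $h_T\simeq s$ on $T$. By Lemma~\ref{lem:equiv},
\begin{equation}\label{eq:s}
\|\nabla(v+\Pi u)\|_T\simeq\|\nabla v\|_T+\|s\,\eps(u)\|_T.
\end{equation}
Thus $s^2$ plays the role of an elastic modulus.

\subsection{A periodic mesh}
Extend $\mathcal K$ periodically to $\mathbb R^d$, and denote the associated operators by $I_0,\Pi_0,J_0$. For a homogeneous cubic $p$ and a symmetric matrix $E$, set
\[
f=p-J_0p,\qquad \pi_E=\Pi_0(Ex).
\]
Both functions are $\mathbb Z^d$-periodic, because $p(\cdot+n)-p$ is quadratic and $\Pi_0$ annihilates constants. The mesh is invariant under $x\mapsto-x$, so $f$ is odd and $\pi_E$ is even. Consequently
\begin{equation}\label{eq:odd}
a_Y(f,\pi_E)=0.
\end{equation}

We break this symmetry by adding one vertex. For $\xi\in Y$ other than a corner, let $\mathcal K_\xi$ be the stellar subdivision of $\mathcal K$ at $\xi$, and let $\phi_\xi$ be the new hat function. On a simplex of $\mathcal K$ that contains $\xi$ and has barycentric coordinates $\lambda_i$, it equals $\min\{\lambda_i/\lambda_i(\xi):\lambda_i(\xi)>0\}$. On the other simplices it vanishes. For interior $\xi$ put $Z_\xi=\phi_\xi\mathbb P_1\subset H_0^1(Y)$, and define $\zeta_\xi\in Z_\xi$ by
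\[
a_Y(\zeta_\xi,z)=\int_Yz\qquad\forall z\in Z_\xi.
\]

\begin{proposition}\label{prop:active}
Let $p\ne0$. After permuting and reflecting the variables of $p$ if necessary, there is an interior point $\xi$ with $a_Y(f,\zeta_\xi)\neq0$. It can be taken from a finite set that depends only on $d$.
\end{proposition}
\begin{proof}
The quantities in question are linear functionals of $p$ on a finite dimensional space, so the second assertion follows from the first. Suppose that they all vanish.

Let $y$ lie in the relative interior of the facet $\{x_d=0\}$ of $Y$. We first show that
\begin{equation}\label{eq:y}
a_Y(f,x_d\phi_y)=0.
\end{equation}
Take $\xi=(1-\rho)y+\rho(1,\dots,1)$ and let $\rho\to0$. Then
\[
\phi_\xi=\min\{\phi_y/(1-\rho),\,x_d/\rho\}.
\]
Hence $\phi_\xi\to\phi_y$ in $L^2(Y)$, and $\nabla(x_d\phi_\xi)$ is uniformly bounded. The functions $\zeta_\xi=\phi_\xi l_\xi$ are bounded in $H^1_0(Y)$, so the affine functions $l_\xi$ are bounded. Along a subsequence, $\zeta_\xi\rightharpoonup\phi_yl$ in $H_0^1(Y)$. Since $\phi_y>0$ near $y$, the function $l$ is a multiple of $x_d$. It is not zero, because
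\[
\int_Y\zeta_\xi=\|\nabla\zeta_\xi\|_Y^2\ge\Big(\int_Yx_d\phi_\xi\Big)^2\Big/\|\nabla(x_d\phi_\xi)\|_Y^2
\]
stays away from zero. This proves \eqref{eq:y}.

Let $T_0$ be the simplex with vertices $z_0=0$ and $z_j=e_1+\dots+e_j$. Take $y=\sum_{j<d}b_jz_j$ with $b_j>0$ and $\sum b_j=1$. Then $x_d\phi_y\in H^1_0(T_0)$. The subsimplex in which $y$ replaces $z_j$ has volume $b_j|T_0|$, and on it $x_d\phi_y$ is the product of the barycentric coordinates of $y$ and $z_d$. The center of mass of this product is $(2y+z_d-z_j+\sum_iz_i)/(d+3)$. Averaging with weights $b_j$, the center of mass of $x_d\phi_y$ is
\[
\Big(y+z_d+\sum_{i=0}^dz_i\Big)\Big/(d+3).
\]
By \eqref{eq:y}, the affine function $\Delta f|_{T_0}$ vanishes at this point. Varying $y$ gives $\partial_1\Delta p=0$, and permuting the variables gives $\Delta p=0$. So $\Delta f|_{T_0}=-\operatorname{div}I_0\nabla p$ is constant, and hence zero. In terms of the third derivatives $p_{ijk}$ this reads
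\[
0=\sum_{j=1}^d\big(\partial_jp(z_j)-\partial_jp(z_{j-1})\big)
=\sum_{i=1}^d\Big(\tfrac12p_{iii}+\sum_{j>i}p_{ijj}\Big).
\]
Reflecting $x_i$ changes the sign of the $i$th term on the right and of no other, so each term vanishes. Taking $i=d$, then $i=d-1$, and permuting, we get $p_{ijj}=0$ for all $i,j$. Thus $d=3$, and we may assume $p=x_1x_2x_3$.

In this case $J_0p=\frac12(x\cdot I_0\nabla p-I_0p)$. On the pyramid $\{x_3\le\min(x_1,x_2)\}$ this equals
\[
\tfrac12x_3\big(x_1+x_2+\min(x_1,x_2)-1\big).
\]
Inside the pyramid, $\Delta f$ is therefore a measure on the plane $x_1=x_2$ with positive density. For $y=(\frac12,\frac12,0)$, the function $x_3\phi_y$ is positive inside the pyramid and vanishes elsewhere. This contradicts \eqref{eq:y}.
\end{proof}

For dyadic $h\le1/4$ let
\[
D=\{6\le|x|_\infty\le8\},\qquad D_h=\{6+h\le|x|_\infty\le8-h\}.
\]
The next lemma shows that the cubic $p$ imposes a strain $hE\neq0$ on the periodic mesh.

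\begin{lemma}\label{lem:cell}
Let $p$ and $\xi$ be as in Proposition~\ref{prop:active}. There is a symmetric matrix $E\neq0$ with the following property. Suppose that $D$ is a union of elements with $h_T\simeq h$, and that every cube $h(n+Y)\subset D_h$, $n\in\mathbb Z^d$, carries the scaled translate of $\mathcal K_\xi$. Then there is $z_h\in V^G$, supported in $D_h$, with $|\nabla z_h|\lesssim h^2$ and
\[
\big|a_{D_h}\big(p-Jp-h\Pi(Ex)-z_h,\chi\big)\big|\lesssim h^{5/2}\|\nabla\chi\|_D\qquad\forall\chi\in V^G.
\]
\end{lemma}
\begin{proof}
Choose $E$ and $z\in Z_\xi$ so that $\varrho=f-\pi_E-z$ is $a_Y$-orthogonal to $Z_\xi$ and to all $\pi_{E'}$. On $Y$ we have $\pi_{\rm Id}=|x|^2-\sum_ix_i$. If $E$ were zero, \eqref{eq:odd} would give
\[
0=a_Y(\varrho,\pi_{\rm Id})=2d\int_Yz=2d\,a_Y(z,\zeta_\xi)=2d\,a_Y(f,\zeta_\xi).
\]
Hence $E\ne0$.

The hat functions of a corner of $Y$ in $\mathcal K$ and in $\mathcal K_\xi$ differ by a multiple of $\phi_\xi$. Passing from $J_0,\Pi_0$ to the operators $J,\Pi$ of $\mathcal K_\xi$ therefore changes functions only by elements of $Z_\xi$. So $\varrho=p-Jp-\Pi(Ex)-z'$ on $Y$, with $z'\in Z_\xi$. Put $z_h=h^3z'(x/h-n)$ on each cube $h(n+Y)\subset D_h$. On that cube, the first argument of $a_{D_h}$ in the statement is $h^3\varrho(x/h-n)$.

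For a pair $U=(v,u)$ that is piecewise linear on $\mathcal K_\xi$, let $F(U)=a_Y(\varrho,v+\Pi u)$. As $\varrho$ is orthogonal to $Z_\xi$, this depends only on the values of $U$ at the corners of $Y$. It vanishes for affine $U$, because $\int_Y\nabla\varrho=0$ by periodicity and $\varrho$ is orthogonal to all $\pi_{E'}$. Thus $F$ is a linear combination of mixed second differences of $U$ over the two-dimensional faces of $Y$.

For $\chi=v+\Pi u$ and $U=(v,hu)$, the form to be estimated equals
\[
h^{d+1}\sum_nF\big(U(h(n+\cdot))\big).
\]
Each mixed difference telescopes along rows of cubes. What remains are first differences along edges of the $O(h^{1-d})$ cubes at the ends of the rows. On such a cube $Q$ they are $\lesssim h^{1-d/2}\|\nabla U\|_Q$. By the Cauchy--Schwarz inequality, the total is
\[
\lesssim h^{d+1}h^{1-d/2}h^{(1-d)/2}\|\nabla U\|_D=h^{5/2}\|\nabla U\|_D.
\]
After a rigid mode is subtracted from $u$, Korn's inequality on $D$ and Lemma~\ref{lem:equiv} give $\|\nabla U\|_D\lesssim\|\nabla\chi\|_D$.
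\end{proof}

\section{A linkage inside the mesh}

We now fill the cavity $\{|x|_\infty<6\}$. Let $n_0$ be a unit eigenvector of $E$ with nonzero eigenvalue, and let $Q_0^\pm=\pm6n_0/|n_0|_\infty$. Multiplying $p$, and with it $E$, by a constant, we may assume
\[
EQ_0^\pm=\pm n_0.
\]
Let $n_1$ be a unit vector orthogonal to $n_0$, and put $n_{k+2}=n_k$.

The construction has two parameters, $\mu\in[0.9,1)$ and $\tau>0$. Throughout, $\tau$ is below a sufficiently small absolute constant. Set
\[
r_k=100^{-k},\qquad\nu=10^{2-d}/\mu,\qquad\Lambda=\tau^{-d/2},\qquad\sigma=\tau^d.
\]
For dyadic $h\le\sigma^2$, let $N$ be the largest integer with $h\le\tau r_N$.

\subsection{The mesh}
The \emph{joints} of the linkage are $Q_0^\pm$ and
\[
P_k^\pm=\pm r_kn_k\quad(0\le k\le N),\qquad Q_{k+1}^\pm=\pm\nu r_kn_{k+1}\quad(0\le k<N).
\]
The \emph{bars} of level $k$ are the two \emph{spokes} $[P_k^\pm,Q_k^\pm]$ and, if $k<N$, the four sides of the rhombus $P_k^+Q_{k+1}^+P_k^-Q_{k+1}^-$. So the linkage consists of nested rhombi, each joined to the next by two spokes. Bars meet only at joints, and at angles bounded below. Each spoke carries a \emph{bead} $B(M_k^\pm,r_k/2)$ with \emph{core} $B(M_k^\pm,r_k/4)$, where $M_k^\pm=\pm3r_kn_k$.

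Let $\beta(\rho)=\min\{1,(2-\rho)_+\}$, and define
\[
\omega(x)=1+(\Lambda-1)\max\Big\{\beta\Big(\frac{\dist(x,b)}{\tau r_k}\Big),\ \beta\Big(\frac{4|x-M_k^\pm|}{r_k}\Big)\Big\}.
\]
The maximum runs over all $k\le N$, all bars $b$ of level $k$, and both signs. Thus $\omega=\Lambda$ in the cores and in thin tubes around the bars. With $\sigma'=\sigma|\Omega|^{-1/4}$, put
\[
s(x)=\begin{cases}
\max\{h-\dist(x,D),\ \sigma h\,\omega(x)\},&|x|_\infty<6,\\
\max\{h-\dist(x,D),\ \sigma'h\},&|x|_\infty\ge6.
\end{cases}
\]
Then $\sigma'h\le s\le h$, and $s=h$ on $D$. Since $\sigma h\Lambda\le\tau r_N$, the Lipschitz constant of $s$ is at most $1$. In the mesh of section 3.2, the cubes of side $h$ in $D_h$ carry the Kuhn triangulation. We replace it there by $\mathcal K_\xi$ and call the result $\mathcal T_h$.

For $k\le N$ we have $h_T\le2\tau r_k$. Let $G_k$ be the union of the elements that meet $B(0,5r_k)$. Then $G_k\subset B(0,5.5r_k)$, and $s=\sigma h\omega$ on $G_0$.

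\subsection{The motion of the linkage}
For a bar $b$ with set of endpoints $\partial b$, let $K_b$ be the double cone
\[
\{x:\dist(x,b)\le\kappa\dist(x,\partial b)\},
\]
united with $B(M_k^\pm,r_k)$ if $b$ is the spoke through $M_k^\pm$. We fix a small absolute constant $\kappa$ such that these sets meet one another and $D$ only at joints, even when $\kappa$ is doubled and the radii are increased to $3r_k/2$. Choose cut-off functions $0\le\eta_b\le1$, supported in the enlarged sets, with
\[
\eta_b=1\ \text{on }K_b,\qquad|\nabla\eta_b|\lesssim1/\dist(x,\partial b).
\]
If $g$ is Lipschitz and vanishes on $\partial b$, then $\eta_bg$ is Lipschitz with a comparable constant.

Suppose that a Lipschitz field $\Phi$ coincides with a rigid mode on each $K_b$. An element that meets $\{\omega>1\}$ lies in some $K_b$, unless it is within distance $C\tau r_k$ of an endpoint of a bar of level $k$. In the first case $\eps(I\Phi)=0$ on it. Since $\Lambda^2\tau^d=1$, each shell $\Sigma_k=\{r_k\le|x|\le100r_k\}$ satisfies
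\begin{equation}\label{eq:rigid}
\|\omega\,\eps(I\Phi)\|_{\Sigma_k}^2\lesssim r_k^d\sup|\nabla\Phi|^2.
\end{equation}
Here the supremum is over the elements that meet $\Sigma_k$, and for $k=N$ we let $\Sigma_N$ be the full ball. The argument applies equally to a part of a shell.

\begin{lemma}\label{lem:m}
Let $\alpha_k=(-\nu)^{-k}$, so that $|\alpha_k|=\mu^kr_k^{1-d/2}$. There is a Lipschitz field $m$, supported in $[-9,9]^d$, that equals $Ex$ on $D$ and a rigid mode on each $K_b$. If $b$ is the spoke through $M_k^\pm$, this mode is the constant $\pm\alpha_kn_k$. Moreover, $|m|+r_k|\nabla m|\lesssim|\alpha_k|$ on $\Sigma_k$, and
\begin{equation}\label{eq:m}
\|\omega\,\eps(Im)\|^2\lesssim\frac1{1-\mu},\qquad
\|\omega\,\eps(Im)\|^2_{G_k}\lesssim\frac{\mu^{2k}}{1-\mu}.
\end{equation}
\end{lemma}
\begin{proof}
Assign the velocity $\pm\alpha_kn_k$ to $P_k^\pm$ and $Q_k^\pm$. The spokes are translated. The sides of the rhombi are not stretched, because
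\[
(P_k^+-Q_{k+1}^+)\cdot(\alpha_kn_k-\alpha_{k+1}n_{k+1})=r_k(\alpha_k+\nu\alpha_{k+1})=0,
\]
and likewise for the other signs. Hence each bar $b$ of level $k$ has a mode $R_b\in\RM$ with the assigned values on $\partial b$ and with $|\nabla R_b|\lesssim|\alpha_k|/r_k$. For spokes we take $R_b$ constant.

Multiply $Ex$ by a fixed cut-off that equals $1$ on $D$ and is supported in $\{5\le|x|_\infty\le9\}$. At each joint $P_k^\pm$ or $Q_k^\pm$ other than $Q_0^\pm$, add its velocity times a bump of height $1$ and radius $r_k/4$. The resulting field $g$ has the assigned values at all joints. Then
\[
m=g+\sum_b\eta_b(R_b-g)
\]
has the stated values and pointwise bounds. By \eqref{eq:rigid}, $\|\omega\eps(Im)\|_{\Sigma_j}^2\lesssim\mu^{2j}$. Summation over $j$ gives \eqref{eq:m}.
\end{proof}

For $\chi=v+\Pi u$, let $u_k^\pm$ be the mean of $u$ over the core about $M_k^\pm$. We measure the opening of the $k$th rhombus by
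\[
\ell_k(\chi)=\tfrac12\sigma h\,r_k^{d/2-1}\,n_k\cdot(u_k^+-u_k^-).
\]
This vanishes for $u\in\RM$, so it depends only on $\chi|_{G_k}$.

\begin{lemma}\label{lem:kin}
For all $\chi\in V^G$,
\begin{align}
|\ell_k(\chi)|&\lesssim\|\nabla\chi\|_{G_k},&&0\le k\le N,\label{eq:ka}\\
|\ell_{k+1}(\chi)+\mu\ell_k(\chi)|&\lesssim\tau^{1/2}\|\nabla\chi\|_{G_k},&&0\le k<N,\label{eq:kb}\\
|\ell_0(\chi)|&\lesssim\tau^{1/2}\|\nabla\chi\|.\label{eq:kc}
\end{align}
\end{lemma}
\begin{proof}
Estimate \eqref{eq:ka} follows from Korn's inequality on $B(0,5r_k)$, from \eqref{eq:s}, and from $\omega\ge1$.

For \eqref{eq:kb} we rescale so that $r_k=1$. Since $\nu r_1^{1-d/2}=1/\mu$, by \eqref{eq:s} it suffices to show that
\begin{equation}\label{eq:kin}
\big|n_k\cdot(u_k^+-u_k^-)+\nu\,n_{k+1}\cdot(u_{k+1}^+-u_{k+1}^-)\big|\lesssim\Theta:=\tau^{1/2}\|\omega\eps(u)\|_{G_k}.
\end{equation}
Let $\bar u(x)$ be the mean of $u$ over $B(x,\tau/100)$. Let $[y,y']$ be a side of the $k$th rhombus, or one of the segments $[M_k^\pm,P_k^\pm]$, $[Q_{k+1}^\pm,M_{k+1}^\pm]$. On its $\tau/100$-neighborhood $W$ we have $\omega=\tau^{-d/2}$. Integrating $\eps(\bar u)$ along the segment gives
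\begin{equation}\label{eq:bar}
\big|(\bar u(y)-\bar u(y'))\cdot(y-y')\big|\lesssim\tau^{1-d}\int_W|\eps(u)|
\lesssim\tau^{(1-d)/2}\|\eps(u)\|_W\le\Theta.
\end{equation}
The sum of $(\bar u(y)-\bar u(y'))\cdot(y-y')$ over the four sides is
\[
2n_k\cdot\big(\bar u(P_k^+)-\bar u(P_k^-)\big)+2\nu\,n_{k+1}\cdot\big(\bar u(Q_{k+1}^+)-\bar u(Q_{k+1}^-)\big).
\]
So this expression is $O(\Theta)$. By \eqref{eq:bar} on the spokes, it remains $O(\Theta)$ when $P_k^\pm$ and $Q_{k+1}^\pm$ are replaced by $M_k^\pm$ and $M_{k+1}^\pm$.

Finally, let $R$ be the projection of $u$ onto $\RM$ in the core $B$ about $M_j^\pm$, where $j=k$ or $k+1$. Then $R(M_j^\pm)=u_j^\pm$. H\"older's inequality, the embedding $H^1\subset L^6$ and Korn's inequality give
\begin{equation}\label{eq:core}
|\bar u(M_j^\pm)-u_j^\pm|\lesssim\tau^{-d/6}\|u-R\|_{L^6(B)}\lesssim\tau^{-d/6}\|\eps(u)\|_B\le\Theta,
\end{equation}
because $d/6\le(d-1)/2$. This proves \eqref{eq:kin}.

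For \eqref{eq:kc}, note that $s\ge\sigma h\Lambda$ on $D$ and within distance $\tau/100$ of the segments $[M_0^\pm,\frac76Q_0^\pm]$. Apply the argument of \eqref{eq:bar} to these segments. Apply that of \eqref{eq:core} at $M_0^\pm$, and also at $\frac76Q_0^\pm$ with $D$ in place of $B$. If $R$ is the projection of $u$ onto $\RM$ in $D$, we obtain
\[
\big|n_0\cdot\big(u_0^\pm-R(\tfrac76Q_0^\pm)\big)\big|\lesssim\tau^{1/2}(\sigma h)^{-1}\|s\,\eps(u)\|.
\]
Since $n_0\cdot R$ is constant on the line $\mathbb Rn_0$, \eqref{eq:kc} follows.
\end{proof}

\subsection{An extension estimate}
It is essential in the next lemma that the constant depends neither on the contrast $\Lambda$ nor on $\mu$.

\begin{lemma}\label{lem:fill}
Let $\chi\in V^G$ and $0\le k<N$. There is $\tilde\chi\in V^G$, equal to $\chi$ outside $G_k$, such that
\[
\|\nabla\tilde\chi\|_{G_k}^2\lesssim\|\nabla\chi\|^2_{G_k\setminus G_{k+1}}+\frac{\ell_k(\chi)^2}{1-\mu}.
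\]
\end{lemma}
\begin{proof}
Write $\chi=v+\Pi u$, $n=n_k$ and $\lambda=\frac12n\cdot(u_k^+-u_k^-)$. By \eqref{eq:s}, it suffices to find $\tilde v,\tilde u$ that equal $v,u$ outside $G_k$ and satisfy
\begin{equation}\label{eq:fill}
\begin{split}
\|\nabla\tilde v\|_{G_k}^2&\lesssim\|\nabla v\|^2_{G_k\setminus G_{k+1}},\\
\|\omega\eps(\tilde u)\|^2_{G_k}&\lesssim\|\omega\eps(u)\|^2_{G_k\setminus G_{k+1}}+\frac{r_k^{d-2}\lambda^2}{1-\mu}.
\end{split}
\end{equation}
We rescale so that $r_k=1$, and we replace $m$ by $m/\alpha_k$. The shell $S=\{1<|x|<5\}$ lies in $G_k\setminus G_{k+1}$. Subtracting a constant and a rigid mode, we may assume
\[
\|v\|_S\lesssim\|\nabla v\|_S,\qquad\|u\|_S\lesssim\|\eps(u)\|_S.
\]
Let $\eta$ be a radial cut-off with $\eta=0$ for $|x|\le3-\frac18$ and $\eta=1$ for $|x|\ge3+\frac18$. The elements on which $\eta$ is not constant lie in $S'=\{\,||x|-3|<\frac16\}$. By \eqref{eq:cut}, the function $\tilde v=I(\eta v)$ satisfies the first inequality in \eqref{eq:fill}.

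Let $R^\pm$ be the projection of $u$ onto $\RM$ in the core about $M_k^\pm$. As $n\cdot R^\pm$ is constant on $\mathbb Rn$, the two vectors $R^\pm(\pm n)\mp\lambda n$ have the same component along $n$. So there is $R\in\RM$ with
\[
R(\pm n)=R^\pm(\pm n)\mp\lambda n,
\]
and it can be chosen so that $\lambda$ and the coefficients of $R^\pm$ and $R$ are all $\lesssim\|\eps(u)\|_S$. With $b^\pm$ the spokes of level $k$, define on $G_k$
\[
\Psi=\sum_\pm\eta_{b^\pm}(R^\pm-R\mp\lambda n),\qquad\Phi=R+\lambda m+\Psi.
\]
Then $\Phi=R^\pm$ on $K_{b^\pm}$. The brackets vanish at the inner ends of the spokes, and the outer ends are at distance at least $\frac12$ from $G_k$. Hence $|\nabla\Psi|\lesssim\|\eps(u)\|_S$. Also, $\Psi$ is a rigid mode on each $K_b\cap G_k$ and vanishes for $|x|<1$. From \eqref{eq:rigid} and Lemma~\ref{lem:m} we get
\begin{equation}\label{eq:Phi}
\|\omega\eps(I\Phi)\|^2_{G_k}\lesssim\|\eps(u)\|_S^2+\frac{\lambda^2}{1-\mu},\qquad
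\|I\Phi\|_{S'}\lesssim\|\eps(u)\|_S.
\end{equation}

Next we estimate $u-I\Phi$ with the weight. Korn's inequality, scaling, and the equivalence of norms on $\RM$ give
\[
\|u-R^\pm\|^2_{B(M_k^\pm,\rho)}\lesssim\|\eps(u)\|^2_{B(M_k^\pm,\rho)},\qquad\tfrac14\le\rho\le\tfrac12,
\]
uniformly in $\rho$. On the bead $B^\pm$ about $M_k^\pm$, let
\[
\omega_\pm=1+(\Lambda-1)\beta(4|x-M_k^\pm|)\le\omega.
\]
The function $\omega_\pm^2$ is a superposition, with nonnegative weights, of the indicator functions of these balls. Therefore
\[
\|\omega_\pm(u-R^\pm)\|_{B^\pm}\lesssim\|\omega\eps(u)\|_{B^\pm}.
\]
Within $S'$, the tubes around the bars are contained in the cores. Thus $\omega=\omega_\pm$ on $S'\cap B^\pm$, and $\omega=1$ on the rest of $S'$. Since $I\Phi=R^\pm$ on $B^\pm$, we conclude that
\begin{equation}\label{eq:wK}
\|\omega(u-I\Phi)\|_{S'}\lesssim\|\omega\eps(u)\|_S.
\end{equation}

Now put $\tilde u=I\Phi+I(\eta(u-I\Phi))$. On each element of $G_k$ the weight $\omega$ is comparable to a constant, because $s\simeq h_T$ there. The second inequality in \eqref{eq:fill} follows from \eqref{eq:cut}, \eqref{eq:Phi} and \eqref{eq:wK}.
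\end{proof}

\section{Error estimates for the GFEM}

Let $e=w_h-Jw\in X$. If $G\Subset\Omega$ is a union of elements and $\tilde e\in V^G$ equals $e$ outside $G$, then the minimizing property of $w_h$ gives $\|\nabla(w-Jw-e)\|_G\le\|\nabla(w-Jw-\tilde e)\|_G$. Hence
\begin{equation}\label{eq:min}
\|\nabla e\|_G\le\|\nabla\tilde e\|_G+2\|\nabla(w-Jw)\|_G.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta<1$.

\emph{Step 1: scaling.} Choose $x_*\in\Omega$ with dyadic coordinates and $D^3w(x_*)\ne0$. Let $p$ be the cubic term of the Taylor expansion of $w$ at $x_*$. We permute and reflect the coordinates as in Proposition~\ref{prop:active}, and multiply $w$ by a constant as in section 4.

For small dyadic $t$, replace $w$ by $t^{-3}w(x_*+tx)$. The domain becomes a cube with integer corners that contains $(-10,10)^d$. The cubic $p$ and the seminorm $|w|_{W^{3,\infty}(\Omega)}$ do not change. Once $\tau$ has been chosen, we fix $t$ so small that
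\begin{equation}\label{eq:t}
|w-p|_{W^{3,\infty}(D)}\le\sigma.
\end{equation}
Problem \eqref{eq:gal} is invariant under these changes, so it suffices to prove \eqref{eq:main} for the meshes of section 4. By \eqref{eq:J}, $|\nabla(w-Jw)|\lesssim s^2$. Where $s=\sigma h\omega$, and in particular on $G_0$, this gives
\begin{equation}\label{eq:small}
|\nabla(w-Jw)|\lesssim(\sigma h\Lambda)^2=\sigma h^2.
\end{equation}

\emph{Step 2: the first rhombus opens.} Let $\chi_0=h\Pi(Im)+z_h\in X$. We claim that
\begin{equation}\label{eq:start}
\|\nabla(e-\chi_0)\|\lesssim\sigma h^2(1-\mu)^{-1/2}.
\end{equation}
For $\chi\in X$ we have $a(e-\chi_0,\chi)=a(w-Jw-\chi_0,\chi)$. Outside $D_h$, $|\nabla\chi_0|\lesssim hs|\eps(Im)|$. Take $\|\nabla\chi\|=1$, recall that $h^{1/2}\le\sigma$, and split the integral into four parts.
\begin{itemize}
\item On $D_h$ we have $Im=Ex$. Lemma~\ref{lem:cell}, \eqref{eq:J} and \eqref{eq:t} give a contribution $\lesssim h^{5/2}+\sigma h^2$.
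\item The remaining points within distance $2h$ of $\partial D$ form a set of measure $O(h)$, on which $|\nabla(w-Jw-\chi_0)|\lesssim h^2$. They contribute $\lesssim h^{5/2}$.
\item In the rest of the cavity $s=\sigma h\omega$. By \eqref{eq:small} and \eqref{eq:m}, the contribution is $\lesssim\sigma h^2(1-\mu)^{-1/2}$.
\item In the rest of $\Omega$ we have $s=\sigma'h$. The contribution is $\lesssim(\sigma'h)^2|\Omega|^{1/2}+\sigma'h^2\lesssim\sigma h^2$.
\end{itemize}
This proves \eqref{eq:start}. Set
\[
L_k=\frac{|\ell_k(e)|}{\sigma h^2},\qquad\mathcal E_k=\frac{\|\nabla e\|^2_{G_k}}{(\sigma h^2)^2}.
\]
By Lemma~\ref{lem:m}, $\ell_0(\chi_0)=\sigma h^2$. Combining \eqref{eq:start} with \eqref{eq:m} and \eqref{eq:kc}, we find
\begin{equation}\label{eq:r0}
\mathcal E_0\le\frac{C_*}{1-\mu},\qquad L_0\ge1-C_*\Big(\frac\tau{1-\mu}\Big)^{1/2}.
\end{equation}
Here and below, $C_*\ge2$ is a single constant, independent of $k,\mu,\tau,t$ and $h$.

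\emph{Step 3: the opening propagates.} Let $0\le k<N$. By \eqref{eq:kb},
\begin{equation}\label{eq:r1}
L_{k+1}\ge\mu L_k-C_*(\tau\mathcal E_k)^{1/2}.
\end{equation}
By \eqref{eq:min}, Lemma~\ref{lem:fill} and \eqref{eq:small},
\[
\mathcal E_k\le C_*\Big(\mathcal E_k-\mathcal E_{k+1}+\frac{L_k^2}{1-\mu}+r_k^d\Big).
\]
With $\theta=1-1/C_*$, this is
\begin{equation}\label{eq:r2}
\mathcal E_{k+1}\le\theta\mathcal E_k+\frac{L_k^2}{1-\mu}+r_k^d.
\end{equation}

We now choose the parameters. First take $\mu\in[0.9,1)$ with $\mu^4>\theta$ and $\mu^2\ge100^{-\delta}$. Next take $A$ with
\[
A\ge\frac{4C_*}{1-\mu},\qquad(\mu^4-\theta)A\ge4+\frac1{1-\mu}.
\]
Then take $\tau$ so small that \eqref{eq:r0} gives $L_0\ge\frac12$ and that $C_*(\tau A)^{1/2}\le\mu-\mu^2$. Finally fix $t$ by \eqref{eq:t}. We claim that
\begin{equation}\label{eq:ind}
L_k\ge\tfrac12\mu^{2k},\qquad\mathcal E_k\le AL_k^2,\qquad0\le k\le N.
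\end{equation}
This holds for $k=0$ by \eqref{eq:r0}. If it holds for some $k<N$, then \eqref{eq:r1} gives $L_{k+1}\ge\mu^2L_k$. Moreover $r_k^d\le\mu^{4k}\le4L_k^2$, so \eqref{eq:r2} gives
\[
\mathcal E_{k+1}\le\Big(\theta A+\frac1{1-\mu}+4\Big)L_k^2\le\mu^4AL_k^2\le AL_{k+1}^2.
\]
This proves \eqref{eq:ind}.

\emph{Step 4: conclusion.} From now on constants may depend on the parameters just fixed. As $\sigma'h\le s\le h$, the meshes are quasi-uniform. Their shapes come from a fixed finite list, by section 3.2 and Proposition~\ref{prop:active}. Since $h\le\tau r_N<100h$, we have $G_N\subset B(0,Ch)$ and $\mu^{2N}\ge r_N^\delta\ge h^\delta$. By \eqref{eq:ka}, \eqref{eq:ind} and an inverse inequality,
\[
\|\nabla e\|_{G_N}\ge ch^{2+\delta},\qquad\|e\|_{G_N}\ge ch^{3+\delta}.
\]
On the other hand, $|w-Jw|_{H^i(G_N)}\le Ch^{3-i+d/2}$ by \eqref{eq:J}. For small $h$ the same lower bounds therefore hold for $w-w_h$. H\"older's inequality gives \eqref{eq:main}.
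\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Here $h=\max h_T$, and constants may depend on the quasi-uniformity constant. Let $x\in\Omega_0$, write $B_\rho=B(x,\rho)$ and $\mathcal E(\rho)=\|\nabla e\|_{B_\rho}^2$, and suppose that $\rho\ge h$ and $B_{6\rho}\Subset\Omega$. We may assume $|w|_{W^{3,\infty}(\Omega)}\le1$.

Write $e=e_0+v+\Pi u$, where $e_0$ is a constant and, on $B_{5\rho}\setminus B_{2\rho}$, $v$ has mean zero and $u$ is orthogonal to $\RM$. Take a cut-off $\eta$ that vanishes on $B_{3\rho}$ and equals $1$ outside $B_{4\rho}$. Apply \eqref{eq:min} to $\tilde e=e_0+I(\eta v)+\Pi I(\eta u)$ on the union of the elements that meet $B_{4\rho}$. Lemma~\ref{lem:equiv}, \eqref{eq:cut}, and the inequalities of Poincar\'e and Korn yield
\[
\mathcal E(\rho)\le C\big(\mathcal E(6\rho)-\mathcal E(\rho)+h^4\rho^d\big).
\]
Hence $\mathcal E(\rho)\le6^{-2\gamma}\mathcal E(6\rho)+h^4\rho^d$, with $\gamma\in(0,1)$ depending only on the mesh constants. Since $\|\nabla e\|^2\le Ch^4$, iteration gives $\mathcal E(h)\le Ch^{4+2\gamma}$, where $C$ now also depends on $\Omega_0$. An inverse inequality on the element containing $x$, together with \eqref{eq:J}, proves the case $q=\infty$. The other cases follow by interpolation with $q=2$.
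\end{proof}

\section{Concluding remarks}

The link between the GFEM and elasticity, first used for preconditioning, also determines the worst-case pointwise order of the gradient on quasi-uniform meshes. In the Neumann case, $e$ is the Ritz projection of $w-Jw$. The proof therefore shows as well that, for $q>2$, the Ritz projection onto $V^G$ can have norm at least $ch^{-d(1/2-1/q)+\delta}$ with respect to the $W^{1,q}$ seminorm.

The quasi-uniformity constant in our construction is very large, and by the proof of Proposition~\ref{prop:upper} it must become unbounded as $\delta\to0$. We have not determined the loss on mildly graded meshes, and we have not treated enrichment of higher degree.

\begin{thebibliography}{99}
\bibitem{AB} C. Anitescu and U. Banerjee, \emph{Approximation properties of the generalized finite element method}, Adv. Comput. Math. 34 (2011).
\bibitem{BBO} I. Babu\v ska, U. Banerjee and J. E. Osborn, \emph{Superconvergence in the generalized finite element method}, Numer. Math. 107 (2007).
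\bibitem{BN} I. Babu\v ska and V. Nistor, \emph{Interior numerical approximation of boundary value problems with a distributional data}, arXiv:math/0410184.
\bibitem{BEG} M. Bern, D. Eppstein and J. Gilbert, \emph{Provably good mesh generation}, J. Comput. System Sci. 48 (1994).
\bibitem{BC} J. Brannick and D. Cho, \emph{Auxiliary space preconditioners for linear elasticity based on generalized finite element methods}, arXiv:1003.2475.
\bibitem{BS} S. C. Brenner and L. R. Scott, \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer, 2008.
\bibitem{CS} M. Camar-Eddine and P. Seppecher, \emph{Determination of the closure of the set of elasticity functionals}, Arch. Ration. Mech. Anal. 170 (2003).
\bibitem{CZ} D. Cho and L. Zikatanov, \emph{A multilevel preconditioning for generalized finite element method problems on unstructured simplicial meshes}, J. Numer. Math. 15 (2007), 163--180.
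\bibitem{DG} E. De Giorgi, \emph{Un esempio di estremali discontinue per un problema variazionale di tipo ellittico}, Boll. Un. Mat. Ital. (4) 1 (1968).
\bibitem{DBO} C. A. Duarte, I. Babu\v ska and J. T. Oden, \emph{Generalized finite element methods for three-dimensional structural mechanics problems}, Comput. \& Structures 77 (2000).
\bibitem{GLRS} J. Guzm\'an, D. Leykekhman, J. Rossmann and A. H. Schatz, \emph{H\"older estimates for Green's functions on convex polyhedral domains and their applications to finite element methods}, Numer. Math. 112 (2009).
\bibitem{Han} X. Han, \emph{Multi-node higher order expansions of a function}, J. Approx. Theory 124 (2003).
\bibitem{HLS} Y. Huang, W. Li and F. Su, \emph{Optimal error estimates of the partition of unity method with local polynomial approximation spaces}, J. Comput. Math. 24 (2006), 365--372.
\bibitem{Kop} N. Kopteva, \emph{How accurate are finite elements on anisotropic triangulations in the maximum norm?}, arXiv:1811.05353.
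\bibitem{MB} J. M. Melenk and I. Babu\v ska, \emph{The partition of unity finite element method: basic theory and applications}, Comput. Methods Appl. Mech. Engrg. 139 (1996).
\bibitem{Mey} N. G. Meyers, \emph{An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations}, Ann. Scuola Norm. Sup. Pisa (3) 17 (1963).
\bibitem{MC} G. W. Milton and A. V. Cherkaev, \emph{Which elasticity tensors are realizable?}, J. Eng. Mater. Technol. 117 (1995).
\bibitem{NS} J. Ne\v cas and M. \v St\'ipl, \emph{A paradox in the theory of linear elasticity}, Apl. Mat. 21 (1976).
\bibitem{RS} R. Rannacher and R. Scott, \emph{Some optimal error estimates for piecewise linear finite element approximations}, Math. Comp. 38 (1982).
\bibitem{Wid} K.-O. Widman, \emph{H\"older continuity of solutions of elliptic systems}, Manuscripta Math. 5 (1971).
\end{thebibliography}

\end{document}
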